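# A Short Proof of Classical Optimality in $(n,d)\mapsto 1$ Random Access Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,d)\mapsto 1$ random access code, a uniformly random word of $n$ letters from an alphabet of size $d$ is encoded in one $d$-level system, from which a uniformly chosen letter must be guessed. Ambainis, Kravchenko, Sazim, Bae and Rai showed that *majority-encoding-identity-decoding* maximizes the classical average success probability, and they determined all optimal classical strategies. We derive both results, for all $n,d\ge2$, from one identity obtained by averaging over a single letter of the word. The optimality proof takes a few lines. The same identity also yields a strict quantum advantage for all $n,d\ge 2$, using only two measurement bases.

## 1. Introduction

To show that a quantum system outperforms a classical one in a communication task, one needs a quantum protocol and a bound on every classical protocol. Random access codes (RACs) are a basic example. A sender compresses a word into a small system, and a receiver tries to recover one letter, whose position the sender does not know.

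Quantum RACs go back to Wiesner [1] and to Ambainis, Nayak, Ta-Shma and Vazirani [2]. For binary words and one-bit messages, the best classical average success probability was found in Ref. [3]. Tavakoli *et al.* [4] considered alphabets of any size $d$. Their classical benchmark was majority-encoding-identity-decoding (MEID): the sender transmits a most frequent letter, and the receiver gives that letter as his answer to every question.

The optimality of MEID was proved by Ambainis, Kravchenko and Rai [5], and again in the expanded version of their paper with Sazim and Bae [6]. These works also classify the optimal strategies. They change the receiver's table of answers one entry at a time, and match the words that lose from the change with words that gain. A shorter argument for the optimality of MEID, without the classification, was given by Czechlewski *et al.* [7] and extended by Saha *et al.* [8]. Kondo *et al.* [9] recently gave another proof for $d=2$.

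In this work, we compute exactly what one column of the receiver's table contributes to the success probability. The formula shows that a column with distinct entries is a best choice, *whatever the other columns are*. This proves the main theorem of Ref. [6] at once, and the equality case of the formula gives the classification. We use no result from the earlier papers. As a by-product, we prove that two measurements give a quantum advantage for all $n,d\ge2$, which was left open in Ref. [6].

Section 2 fixes the setting. Section 3 proves classical optimality, and Sec. 4 the quantum advantage. Section 5 compares the proofs with earlier ones, and Sec. 6 concludes. The classification is proved in Appendix A.

## 2. Random access codes

Throughout, $n,d\ge2$ and $X=\{0,\dots,d-1\}$. Alice receives a word $x=x_1\dots x_n\in X^n$ and Bob receives a position $j\in\{1,\dots,n\}$. The two inputs are uniform and independent. Alice sends one $d$-level system: a letter of $X$ in a classical strategy, or a state on $\mathbb C^d$ in a quantum one. Bob then outputs a guess for $x_j$. The parties may use private and shared randomness, independent of the inputs.

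The *value* of a strategy is the probability that the guess is correct. A classical strategy is *optimal* if no classical strategy has a larger value.

## 3. Optimal classical strategies in $(n,d)\mapsto1$ random access codes

### 3.1. Optimal classical strategies

We begin with the usual reduction [5, 6]. Fixing all the randomness in a classical strategy makes it deterministic, and the value of the strategy is the average of the resulting values. A randomized strategy is therefore optimal exactly when it is a mixture of optimal deterministic ones.

A deterministic decoding is a $d\times n$ matrix $f$, whose entry $f_{yj}\in X$ is Bob's answer to question $j$ on message $y$. If Alice sends $y$ on the word $x$, the number of questions answered correctly is
$$
\mathrm{sim}(x,f_{y*})=|\{j: x_j=f_{yj}\}|.
$$
The *best encodings* for $f$ are thus exactly those that choose, for every $x$, a row maximizing this number. They give
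$$
\mathrm{Value}(f)=\frac1n\,\mathbb E_x\max_y\ \mathrm{sim}(x,f_{y*}). \tag{1}
$$
We call $f$ optimal if it maximizes (1). We call a column a *permutation* if its $d$ entries are distinct.

**Definition 1 (Leaders).** Fix a position $j$ and all letters $x_i$ with $i\ne j$. The *score* of row $y$ is $|\{i\neq j: x_i=f_{yi}\}|$. Let $m$ be the highest score, and let $L$ be the set of rows attaining it, called the *leaders*.

Neither $m$ nor $L$ depends on $x_j$ or on column $j$ of $f$.

**Lemma 1.** *Overwriting column $j$ of $f$ by any permutation does not decrease $\mathrm{Value}(f)$. The value is unchanged if and only if, for every choice of the letters $x_i$ with $i\ne j$, the leaders have distinct entries in the original column $j$.*

*Proof.* Fix the letters other than $x_j$. Position $j$ adds $0$ or $1$ to each score. So the maximum becomes $m+1$ if $x_j$ equals the entry of some leader, and otherwise stays at $m$. Hence
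$$
\mathbb E_{x_j}\max_y\ \mathrm{sim}(x,f_{y*})
\;=\;m+\frac{|\{f_{yj}:y\in L\}|}{d}
\;\le\; m+\frac{|L|}{d}. \tag{2}
$$
The last expression does not involve column $j$. It is attained exactly when the leaders have distinct entries in that column, and so it is attained by every permutation. Now average over the other letters. ∎

**Theorem 1** ([6, Theorem 1]). *For all $n,d\geq 2$, every decoding matrix whose columns are permutations, used with a best encoding, is an optimal classical strategy. In particular, MEID is optimal.*

*Proof.* Let $f^\star$ be such a matrix and let $f$ be arbitrary. Overwrite the columns of $f$ one by one with those of $f^\star$. By Lemma 1 the value never decreases, so $\mathrm{Value}(f)\le\mathrm{Value}(f^\star)$. MEID is the case $f^\star_{yj}=y$, in which the best rows for $x$ are its most frequent letters. ∎

Theorem 3 in Appendix A completes this to a necessary and sufficient condition.

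### 3.2. Optimal classical values

Apply (2) to the MEID matrix with $j=n$. Then $L$ is the set of most frequent letters in $x_1\dots x_{n-1}$, and $m$ is their multiplicity. The optimal classical value is therefore
$$
\overline{\mathrm P}_{cl}=\frac1n\,\mathbb E_{x_1\dots x_{n-1}}\Big[m+\frac{|L|}{d}\Big]. \tag{3}
$$
For $n=2$ we always have $m=|L|=1$, which gives $\frac12(1+\frac1d)$. For $n=3$, the pair $(m,|L|)$ is $(2,1)$ with probability $1/d$ and $(1,2)$ otherwise, which gives $\frac13(1+\frac3d-\frac1{d^2})$. These are the values found in Ref. [4].

## 4. Quantum advantage

A single decoding measurement gives no quantum advantage [6, Theorem 2]. Following Ref. [6], we let Bob use one basis for the first $n-1$ questions and another for the last. The count $|L|$ in (3) then reappears as the trace of a projector.

**Theorem 2.** *Let $n,d\ge2$. Let $\{|y\rangle\}_{y\in X}$ and $\{|e_k\rangle\}_{k\in X}$ be orthonormal bases of $\mathbb C^d$ such that $0<|\langle y|e_k\rangle|<1$ for some $y,k$; the computational and Fourier bases are an example. Suppose Bob measures in the first basis when $j<n$, measures in the second when $j=n$, and reports the outcome. Then Alice has an encoding whose value is strictly larger than $\overline{\mathrm P}_{cl}$.*

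*Proof.* For a word $x$, write $|e\rangle=|e_{x_n}\rangle$ and
$$
A_x=\sum_{j<n}|x_j\rangle\langle x_j|+|e\rangle\langle e|.
$$
If Alice sends $|\psi\rangle$, Bob succeeds with probability $\langle\psi|A_x|\psi\rangle/n$. Let her send an eigenvector for the largest eigenvalue $\lambda_x$ of $A_x$. The value is then $\mathbb E_x\lambda_x/n$.

Take $m$ and $L$ as in (3), and let $P=\sum_{y\in L}|y\rangle\langle y|$ and $t=\|P|e\rangle\|$. Choose a unit vector $|\psi\rangle$ in the range of $P$ with $P|e\rangle=t|\psi\rangle$. Then $\langle e|\psi\rangle=t$, so
$$
A_x|\psi\rangle=m|\psi\rangle+t|e\rangle,
\qquad
\lambda_x\ge\langle\psi|A_x|\psi\rangle=m+t^2. \tag{4}
$$
The average of $t^2=\langle e_{x_n}|P|e_{x_n}\rangle$ over $x_n$ is $\operatorname{tr}P/d=|L|/d$. By (3), the value is at least $\overline{\mathrm P}_{cl}$.

If $0<t<1$, then $|e\rangle$ is not parallel to $|\psi\rangle$, so $|\psi\rangle$ is not an eigenvector of $A_x$ and the inequality in (4) is strict. This happens for the word $x=y\dots y\,k$, with $y,k$ as in the hypothesis, because there $t=|\langle y|e_k\rangle|$. ∎

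## 5. Remark

Two ideas used here come from Refs. [5, 6]. One is to improve a decoding matrix by local changes. The other is to detect non-optimal matrices with words divided evenly between two rows, as in Appendix A. For $d=2$, identity (2) is essentially the familiar observation that a vote matters only when the other votes are tied.

The simplification comes from replacing a whole column and evaluating its contribution exactly. In Ref. [6], Theorem 1 rests on three lemmas: one removes repeated rows, one divides the words into five classes and constructs an injection between two of them, and one relabels words to compare different permutation matrices. Three further lemmas give the classification. Here Lemma 1 serves for both results.

The shortest earlier argument for general $d$ that we know of is Lemma 1 of Ref. [7]. It builds an encoding for the identity decoder by replacing each letter with its set of preimages under the corresponding column. A letter with no preimage is kept as it is. When a column is not a permutation, these sets overlap. For the column $(2,1,1)^T$, for example, the letters $0$ and $2$ both receive the set $\{0\}$. Two words, possibly carrying different messages, are then sent to the same word, and a further argument is needed to define the new encoding and count its correct answers. Our proof constructs neither a new encoding nor a map between words, and it also identifies the equality cases.

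Several cases of the quantum advantage were known. For $n=2$, any incompatible pair of projective measurements suffices [10]. For $d=2$, an advantage for every $n\geq2$ is proved in Ref. [9]. Reference [6] treats $n=2,3,4$, checks further cases by computer, and conjectures an advantage in general. Theorem 2 proves this conjecture with the measurements proposed there. Our encoding is the standard choice of a top eigenvector, and we make no claim about the particular states used in Ref. [6].

## 6. Conclusion

Once all letters but one are fixed, a column of Bob's matrix affects the value only through the number of distinct entries it assigns to the leaders. This fact proves that MEID is optimal and determines all optimal classical strategies. It also puts the classical value in a form that two incompatible bases are easily seen to exceed. We have not addressed the optimal quantum value.

## Appendix A. Characterization of all classical optimal strategies

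Call a column *defective* if it is not a permutation. Such a column repeats some letter and omits some letter.

**Theorem 3** ([6, Theorem 3]). *Let $n,d\ge2$.*

*(a) If $n=2$, or if $d=2$ and $n$ is even, a decoding matrix is optimal if and only if it has at most one defective column.*

*(b) In all other cases, a decoding matrix is optimal if and only if it has no defective column.*

*Proof.* *Sufficiency.* By Theorem 1, we need only consider case (a) with exactly one defective column $j$. Each of the $n-1$ letters outside position $j$ gives a point to exactly one row. Either there is only one point, or an odd number of points is divided between two rows. So the leader is always unique. By Lemma 1, overwriting column $j$ by a permutation leaves the value unchanged, and the resulting matrix is optimal by Theorem 1.

*Necessity.* Let $f$ be optimal, with $f_{yj}=f_{zj}$ for some $y\ne z$. By Lemma 1, the matrix stays optimal if we *reset* any of the other columns to $(0,1,\dots,d-1)^T$. Overwriting column $j$ cannot then raise the value. So, by Lemma 1 again, $y$ and $z$ are never both leaders in the reset matrix. This rules out each of the following situations.

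1. *$n$ is odd.* Reset all columns except $j$. Fill half of the other $n-1$ positions with $y$ and half with $z$.
2. *$n\ge4$ is even and $d\ge3$.* Reset all columns except $j$. Put a third letter in one of the other positions, and divide the remaining $n-2$ equally between $y$ and $z$.
3. *$n$ is even and another column $k$ is defective.* Reset all columns except $j$ and $k$. Let $x_k$ be a letter omitted by column $k$, and divide the remaining $n-2$ positions equally between $y$ and $z$.

In each situation, rows $y$ and $z$ both score $\lfloor (n-1)/2\rfloor$. Every other row scores $0$, except that in situation 2 one row scores $1\le (n-2)/2$. Thus $y$ and $z$ would both be leaders, a contradiction.

Hence $n$ is even, $n=2$ or $d=2$, and $j$ is the only defective column. ∎

By the reduction in Sec. 3.1, the optimal classical strategies are exactly the mixtures of deterministic strategies that pair one of these matrices with a best encoding for it.
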